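\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\blambda}{\bm{\lambda}}
\newcommand{\bLambda}{\bm{\Lambda}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Posterior Dimension Bound for Generalized Linear Network Eigenmodels}
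\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Network eigenmodels describe the dependence among edges through a low-rank matrix whose rank must be inferred. Loyal and Chen showed that, under their ordered spike-and-slab prior, the posterior probability that this rank exceeds a constant multiple of the true rank vanishes. We give a self-contained proof of about one page. It compares the truth with the model that has no latent space, so the true eigenvalues and eigenvectors never have to be approximated. The proof allows any slab, needs no growth restriction on the true rank, and gives an explicit constant. Like the constant in the original proof, ours depends on the number of covariates and on the growth exponent of the truncation level. The original statement omits this dependence. We prove that statement as printed when the true rank diverges, and show by example that the dependence on the number of covariates cannot be omitted when the true rank is bounded.
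\end{abstract}

\noindent{\it Keywords:} Change of Measure; Indian Buffet Process; Model Selection; Network Latent Space Model.

\section{Introduction}

The edges of a network usually remain dependent after one adjusts for observed covariates. Latent space models account for this dependence by attaching an unobserved vector to each node \citep{hoff2002}. In the eigenmodel of \citet{hoff2008}, these vectors contribute a low-rank symmetric matrix to the linear predictor. Its rank, the latent dimension, is unknown. A Bayesian analysis can allow many dimensions and let a shrinkage prior remove the unnecessary ones, and one then wants a guarantee that the posterior does remove them.

\citet[Theorem~2]{loyal2023} gave such a guarantee for generalized linear network eigenmodels (GLNEMs) with a spike-and-slab Indian buffet process (SS-IBP) prior. If $d_0$ is the true dimension, then the expected posterior probability of more than $Cd_0$ dimensions tends to zero for some constant $C$. Their argument builds on work on sparse factor models \citep{rockova2016,ohn2022}, and \citet{lv2025} have since obtained a bound of the same form for joint latent space models. All our references to the work of Loyal and Chen are to the September 2023 preprint. We have not compared it with the journal version.

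The original proof bounds the marginal likelihood from below with high probability. It invokes Lemma~10 of \citet{ghosal2007} and controls the mean and variance of the log-likelihood ratio through an expansion of \citet{jeong2021}. It then estimates the prior mass near the true parameters, using a matrix perturbation bound and three small-ball lemmas. Separately, a Chernoff bound and an estimate of a beta tail control the prior on the dimension.

Our proof starts from the observation that the true latent term is small. Its eigenvalues are assumed bounded and its eigenvectors are orthonormal, so deleting it costs only $O(d_0)$ in Kullback--Leibler divergence for the entire network. The prior deletes it with probability close to one. We can therefore work near the model without a latent space, which removes the perturbation bound and all three small-ball lemmas. In addition, a union bound suffices for the prior on the dimension, and one application of Jensen's inequality replaces the lower bound on the marginal likelihood. No variance estimate or asymptotic expansion is needed.

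The general tools are known. That sets of very small prior mass have small posterior mass is a standard principle; see \citet[Lemma~1.2]{castillo2024}. We follow \citet[Lemma~2.2 and Section~3 of the preprint]{kleijn2021} in first bounding the posterior under nearby parameters and then changing measure. The change of measure is the entropy inequality of \citet{donsker1975}, which for a $[0,1]$-valued variable is a form of Fano's inequality. \citet{gerchinovitz2020} applied such inequalities to posterior probabilities to obtain lower bounds on concentration rates. We prove the version we use.

Sections~\ref{sec:model} and~\ref{sec:prior} recall the model and the prior. Section~\ref{sec:theory} states the posterior bound and explains a necessary correction to the original description of $C$. Section~\ref{sec:discussion} discusses the scope of the result. Complete proofs follow in the supplement.

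\section{Generalized Linear Network Eigenmodels}\label{sec:model}

We write $\norm{\cdot}_F$ for the Frobenius norm, $\norm{\cdot}_0$ for the number of non-zero entries, and $\mathcal V_{d,n}$ for the set of $n\times d$ matrices with orthonormal columns. The Kullback--Leibler divergence between two densities is $K(q_0,q)=\int q_0\log(q_0/q)$.

The data are a symmetric $n\times n$ matrix $\bY$ and fixed dyadic covariates $\bx_{ij}\in\bbR^p$. The parameter of a GLNEM is $\psi=(\bbeta,\bLambda,\bU)$, where $\bbeta\in\bbR^p$, $\bLambda=\diag(\lambda_1,\dots,\lambda_d)$ and $\bU\in\mathcal V_{d,n}$. Its latent dimension is $\norm{\bLambda}_0$. Given $\psi$, the edge variables $Y_{ij}$, $i\le j$, are independent with densities
\begin{equation}\label{eq:random}
q_{ij}(y)=\exp\left\{\frac{y\theta_{ij}-b(\theta_{ij})}{\phi}\right\}
\end{equation}
with respect to a measure that does not depend on $\psi$. The dispersion $\phi>0$ is known, and $b''>0$ on the interval $\Theta$ of natural parameters. A strictly increasing link $g$ determines the means $\mu_{ij}=b'(\theta_{ij})$ through
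\begin{equation}\label{eq:systematic}
g(\mu_{ij})=\eta_{ij}=\bbeta^\top\bx_{ij}+[\bU\bLambda\bU^\top]_{ij}.
\end{equation}
We denote the joint density by $q_\psi$, and the corresponding probability and expectation by $\bbP_\psi$ and $\bbE_\psi$.

\section{The Spike-and-Slab Prior}\label{sec:prior}

Under the prior $\Pi$, the three components of $\psi$ are independent. We take $\bbeta\sim N(\mathbf 0,\sigma_\beta^2\bI_p)$ and let $\bU$ have any distribution $\Pi_{\bU}$ on $\mathcal V_{d,n}$. The eigenvalues $\blambda=(\lambda_1,\dots,\lambda_d)$ follow the SS-IBP of \citet{loyal2023} with its spike at zero. That is, we draw $\nu_1\sim\operatorname{Beta}(a,\kappa+1)$ and $\nu_2,\dots,\nu_d\sim\operatorname{Beta}(a,1)$ independently, and then, independently for $h=1,\dots,d$,
\begin{equation}\label{eq:prior}
\lambda_h\mid\nu_1,\dots,\nu_d\ \sim\ w_h\,\bbP_{slab}+(1-w_h)\,\delta_0,
\qquad w_h=\nu_1\nu_2\cdots\nu_h .
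\end{equation}
The posterior bound uses only the following property of (\ref{eq:prior}).

\begin{theorem}[The Prior Dimension Has a Geometric Tail]\label{thm:prior}
Let $0<a\le1$ and $\kappa=d^{1+\delta}$ with $\delta>0$. For any slab and any integer $k\ge1$,
\[
\Pi(\norm{\bLambda}_0\ge k)\le d^{-\delta k}.
\]
\end{theorem}

This implies Theorem~1 of \citet{loyal2023}, which gives $\Pi(\norm{\bLambda}_0>t)\le 2d^{-\delta t/6}$ for $t\ge1$ and $\delta\ge6/\log d$.

\section{Theoretical Results on Dimension Selection}\label{sec:theory}

\subsection{The Posterior Bound}

Suppose that $\bY$ follows (\ref{eq:random})--(\ref{eq:systematic}) with parameters $\bbeta_0$, $\bLambda_0=\diag(\lambda_{01},\dots,\lambda_{0d_0})$ and $\bU_0\in\mathcal V_{d_0,n}$, where $\norm{\bLambda_0}_0=d_0\ge1$. A subscript $0$ marks quantities computed under these parameters. The true parameters, $d_0$, the covariates, the slab and $\Pi_{\bU}$ may change with $n$. The functions $b$ and $g$, the numbers $p,\phi,\sigma_\beta,\delta$, and the constants below do not.

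The hypotheses of Loyal and Chen are as follows, with their labels.
\begin{description}
\item[Condition C1.] $d=\lceil n^\gamma\rceil$, where $0<\gamma\le1$.
\item[Condition C2.] The slab is a centered Laplace distribution whose scale is at least $1$ and is $O(d)$.
\item[Assumption A3.] $d_0=o(\log d)$.
\item[Assumption A4.] $\abs{\lambda_{0h}}\le K_\lambda$ for all $h$.
\item[Assumption A5.] Every row $\bu_{0i}$ of $\bU_0$ has $\norm{\bu_{0i}}_2\le K_u$.
\item[Assumption A6.] $\norm{\bbeta_0}_2\le K_\beta$.
\item[Assumption A7.] $\norm{\bx_{ij}}_2\le K_x$ for all $i\le j$.
\item[Assumption A8.] On each compact subset of $\Theta$, $b''$ is bounded away from zero and infinity.
\item[Assumption A9.] $(g^{-1})'\le K_g$ on $[-M,M]$, where $M=K_\beta K_x+K_\lambda K_u^2$ is the bound on $\abs{\eta_{0ij}}$ given by A4--A7.
\end{description}
We do not need C2, and we need A3 only for part (b) below.

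\begin{theorem}[The Posterior Dimension Is at Most a Multiple of $d_0$]\label{thm:post}
Take the prior of Section~\ref{sec:prior} with $a=1/d$, $\kappa=d^{1+\delta}$, $\delta>0$, and any slab. Assume C1 and A4--A9, and put $r=p/(\gamma\delta)$. There is a constant $c$ such that, for all large $n$ and all integers $k>r$,
\begin{equation}\label{eq:main}
\bbE_0\,\Pi(\norm{\bLambda}_0\ge k\mid\bY)\le\frac{c\,d_0}{(k-r)\log d}.
\end{equation}
This has the following consequences.
\begin{enumerate}
\item[(a)] With $C=1+r$,
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\bbE_0\,\Pi(\norm{\bLambda}_0>Cd_0\mid\bY)=0.
\end{equation}
\item[(b)] If A3 also holds, then $\bbE_0\,\Pi(\norm{\bLambda}_0>r\mid\bY)\to0$. Hence (\ref{eq:limit}) holds for every $C\ge r$, and for every $C>0$ if $d_0\to\infty$.
\end{enumerate}
\end{theorem}

\subsection{The Constant in the Bound}

Loyal and Chen state (\ref{eq:limit}) under C1--C2 and A3--A9, with a constant $C>1$ described as depending only on $\delta$ and $K_\lambda$. When $d_0\to\infty$, part (b) proves this with $C=2$.

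When $d_0$ is bounded, the constant produced by their proof also depends on $p/\gamma$. The last display in the proof of their Lemma~2 absorbs this ratio into a constant $C_5$, and for $d_0=1$ their final choice requires $C>6p/(\gamma\delta)=6r$. Theorem~\ref{thm:post} recovers that conclusion with a smaller constant. The next result shows that no proof can give a constant depending on $\delta$ and $K_\lambda$ alone.

\begin{proposition}[The Constant Must Depend on $p$]\label{prop:example}
Fix $\delta>0$, $K_\lambda>0$, $\gamma\in(0,1]$ and an integer $k\ge1$, and let $a=1/d$ and $\kappa=d^{1+\delta}$. There exist a fixed $p$ and a sequence of Bernoulli GLNEMs with logistic link, $d_0=1$ and fully supported $\Pi_{\bU}$, satisfying C1--C2 and A3--A9, for which
\[
\bbE_0\,\Pi(\norm{\bLambda}_0\ge k\mid\bY)\to1.
\]
\end{proposition}

Taking $k>C$ rules out any proposed $C=C(\delta,K_\lambda,\gamma)$. The proposition plays no part in the proof of Theorem~\ref{thm:post}.

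\section{Discussion}\label{sec:discussion}

Three quantities determine the bound (\ref{eq:main}). Each active dimension costs at least $\delta\log d$ in log prior mass, locating $\bbeta_0$ costs at most $p\log n+O(1)$, and ignoring the true latent space costs $O(d_0)$ in divergence. The threshold $r$ is the limiting ratio of the second cost to the first. We do not claim that $r$ is optimal, or that its dependence on $\gamma$ is necessary.

Part (b) also shows a limitation of the hypotheses. If $d_0>r$, then under A3--A9 the posterior underestimates the dimension with probability tending to one, so a matching lower bound is impossible in this setting. Recovering $d_0$ in general calls for growing eigenvalues, such as those of order $n$ in the simulations of \citet{loyal2023}. That regime violates A4, and neither their theorem nor ours covers it.

\clearpage
\appendix

\begin{center}
{\Large\bf Supplementary Material}
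\end{center}

\section{Proofs of Main Results}

Section~\ref{sec:mainproof} contains the whole proof of the posterior bound. Section~\ref{sec:example} constructs the example.

\subsection{Proofs of Theorem~\ref{thm:prior} and Theorem~\ref{thm:post}}\label{sec:mainproof}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
Since $w_h\le\nu_1$ for all $h$, any $k$ specified eigenvalues are all non-zero with probability at most $\bbE\,\nu_1^k$. By a union bound and the formula for beta moments,
\[
\Pi(\norm{\bLambda}_0\ge k)\le\binom dk\prod_{j=0}^{k-1}\frac{a+j}{a+\kappa+1+j}
\le\frac{d^k}{k!}\cdot\frac{k!}{\kappa^k}=d^{-\delta k}.\qedhere
\]
\end{proof}

The following lemma transfers this bound to the posterior.

\begin{lemma}\label{lem:transfer}
For measurable parameter sets $A$ and $B$ with $\Pi(B)>0$, and any $t>0$,
\[
t\,\bbE_0\,\Pi(A\mid\bY)\le\sup_{\psi\in B}K(q_0,q_\psi)+e^t\,\frac{\Pi(A)}{\Pi(B)}.
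\]
\end{lemma}

\begin{proof}
Let $Z=\Pi(A\mid\bY)$. The law of total probability gives $\int\bbE_\psi Z\,d\Pi(\psi)=\Pi(A)$, so some $\psi\in B$ has $\bbE_\psi Z\le\Pi(A)/\Pi(B)$. For this $\psi$, Jensen's inequality and the bound $e^{tz}\le1+e^tz$ for $z\in[0,1]$ give
\[
t\,\bbE_0Z-K(q_0,q_\psi)=\bbE_0\log\Bigl(e^{tZ}\,\frac{q_\psi}{q_0}\Bigr)
\le\log\bbE_\psi e^{tZ}\le e^t\,\bbE_\psi Z.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
We apply Lemma~\ref{lem:transfer} to
\[
A=\{\norm{\bLambda}_0\ge k\},\qquad
B=\{\bLambda=\mathbf 0,\ \norm{\bbeta-\bbeta_0}_2\le1/n\}.
\]
Below, $c_1,c_2,c_3$ are positive constants that do not depend on $n$ or $k$.

First we bound $\Pi(B)$. Theorem~\ref{thm:prior} gives $\Pi(\bLambda=\mathbf 0)\ge1-d^{-\delta}$, and the prior density of $\bbeta$ is bounded below on the ball of radius $K_\beta+1$ about the origin. Hence, for $n\ge2$, A6 and C1 give
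\begin{equation}\label{eq:mass}
\Pi(B)\ge c_1n^{-p}\ge c_1d^{-\delta r}.
\end{equation}

Next we bound the divergence for $\psi\in B$. For large $n$ we have $\abs{\eta_{ij}}\le(K_\beta+1/n)K_x\le M$, and also $\abs{\eta_{0ij}}\le M$. Thus $\theta_{ij}$ and $\theta_{0ij}$ lie in the fixed compact interval with endpoints $(g\circ b')^{-1}(\pm M)$, on which $b''\ge c_2$ by A8. Omitting the indices on $\theta$, $\mu$ and $\eta$, we obtain
\begin{align*}
\phi\,K(q_{0ij},q_{ij})&=b(\theta)-b(\theta_0)-\mu_0(\theta-\theta_0)\\
&\le(\mu-\mu_0)(\theta-\theta_0)
\le\frac{(\mu-\mu_0)^2}{c_2}
\le\frac{K_g^2}{c_2}(\eta-\eta_0)^2.
\end{align*}
The three inequalities use the convexity of $b$, the bound $b''\ge c_2$, and A9. Since $\bU_0$ has orthonormal columns, A4 and A7 give
\[
\sum_{i\le j}(\eta_{ij}-\eta_{0ij})^2
\le2n^2(K_x/n)^2+2\norm{\bU_0\bLambda_0\bU_0^\top}_F^2
\le2K_x^2+2K_\lambda^2d_0.
\]
Divergences add over independent edges, so $K(q_0,q_\psi)\le c_3d_0$ on $B$.

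Finally, take $t=\delta(k-r)\log d$. By Theorem~\ref{thm:prior} and (\ref{eq:mass}), $e^t\,\Pi(A)/\Pi(B)\le1/c_1$. Lemma~\ref{lem:transfer} now yields
\[
\bbE_0\,\Pi(A\mid\bY)\le\frac{c_3d_0+1/c_1}{\delta(k-r)\log d},
\]
which proves (\ref{eq:main}) because $d_0\ge1$. For (a), take $k=\lfloor(1+r)d_0\rfloor+1$. Then $k-r\ge d_0$, and the bound is at most $c/\log d$. For (b), take $k=\lfloor r\rfloor+1$. The bound is then $O(d_0/\log d)$, which tends to zero by A3.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}\label{sec:example}

In the example, the edges that carry covariates are fair coin flips. A model with few dimensions fits them only if many coefficients are close to zero. A model with $2k$ dimensions can give these edges large latent effects with random signs, which imitate fair coins for any bounded coefficients. Throughout, $n$ is large, and $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $n$ or $\bY$.

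\begin{proof}[Proof of Proposition~\ref{prop:example}]
\emph{The model.} Fix an integer $s>6k(4+\delta)$, and put $p=ks$ and $m=\lfloor d/(2p)\rfloor$. Call the nodes $1,\dots,k$ hubs. Give each hub $s$ groups of $m$ leaves, the $p$ groups being disjoint subsets of $\{k+1,\dots,n-2\}$. Let the $\ell$-th covariate be the indicator of the $m$ dyads that join the $\ell$-th group to its hub. Writing $\be_i$ for the coordinate vectors, set
\[
\bbeta_0=\mathbf 0,\qquad d_0=1,\qquad\lambda_{01}=K_\lambda,\qquad\bU_0=(\be_{n-1}-\be_n)/\sqrt2.
\]
Take $\sigma_\beta=1$ and a Laplace slab of scale $d$. Then C1--C2 and A3--A9 hold.

\emph{The prior on $\bU$.} For each hub $h$, let $\bv_h$ have entries $\pm(sm)^{-1/2}$ on the leaves of $h$ and zero elsewhere, all signs being independent and uniform. Let columns $2h-1$ and $2h$ of $\bU$ be $(\be_h+\bv_h)/\sqrt2$ and $(\be_h-\bv_h)/\sqrt2$, and complete these to $d$ orthonormal columns by any fixed rule. Call the resulting law $\Pi^*_{\bU}$. Let $\Pi_{\bU}$ be the mixture that gives weight $1-d^{-s}$ to $\Pi_{\bU}^*$ and weight $d^{-s}$ to the uniform law on $\mathcal V_{d,n}$. It has full support.

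Let $\bbQ$ be the law under which all edges are independent fair coins. Only three dyads have a different law under $\bbP_0$, so $\bbP_0\le8\,\bbQ$. With $R_\psi=d\bbP_\psi/d\bbQ$, write
\[
\Pi(\norm{\bLambda}_0<k\mid\bY)=\frac ND,\qquad
N=\int_{\norm{\bLambda}_0<k}R_\psi\,d\Pi,\qquad D=\int R_\psi\,d\Pi.
\]
It suffices to show that $\bbE_{\bbQ}(N/D)\to0$.

\emph{The denominator.} Fix any $\bY$, and let $\blambda^*=(d,-d,\dots,d,-d,0,\dots,0)$ have $2k$ non-zero entries. Under $\Pi^*_{\bU}$,
\[
\bU\diag(\blambda^*)\bU^\top=d\sum_{h=1}^k(\be_h\bv_h^\top+\bv_h\be_h^\top).
\]
This matrix has entries of magnitude at least $\sqrt d$ on the $pm$ dyads that join a hub to one of its leaves, and vanishes elsewhere. With $\Pi^*_{\bU}$-probability $2^{-pm}$, its sign is $2Y_{ij}-1$ on all these dyads. For such $\bU$, for $\norm{\bbeta}_\infty\le1$ and for $\blambda=\blambda^*$,
\[
R_\psi\ge2^{pm}\bigl(1+e^{1-\sqrt d}\bigr)^{-pm}\ge2^{pm-1}.
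\]
Let $L$ consist of the vectors $\blambda$ with the same support as $\blambda^*$ and $\norm{\blambda-\blambda^*}_\infty\le1/d$. Each of the first $2k$ columns of $\bU$ has at most $d$ non-zero entries, hence $\ell_1$ norm at most $\sqrt d$. Replacing $\blambda^*$ by $\blambda\in L$ therefore changes $(\eta_{ij})$ by at most $2k$ in entrywise $\ell_1$ norm. The logistic log-likelihood is $1$-Lipschitz in each $\eta_{ij}$, so $R_\psi\ge e^{-2k}2^{pm-1}$ after this replacement. Integrating gives $D\gtrsim\Pi(L)$.

For fixed $j\ge1$, the beta moments satisfy $\bbE\,\nu_2^j\asymp d^{-1}$ and $\bbE\,\nu_1^j\asymp d^{-1-j(1+\delta)}$. Hence the prior probability that $\blambda$ has support $\{1,\dots,2k\}$ is at least
\[
\bbE\bigl[w_{2k}^{2k}(1-\nu_1)^d\bigr]
\ge\bigl(\bbE\,\nu_2^{2k}\bigr)^{2k-1}\bigl(\bbE\,\nu_1^{2k}-d\,\bbE\,\nu_1^{2k+1}\bigr)
\gtrsim d^{-2k(2+\delta)}.
\]
The slab gives mass of order $d^{-2}$ to each of the $2k$ intervals defining $L$. Thus, for every $\bY$,
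\begin{equation}\label{eq:den}
D\gtrsim d^{-2k(4+\delta)}.
\end{equation}

\emph{The numerator.} Let $S_\ell$ count the edges between the $\ell$-th group and its hub, and let $\mathcal E$ be the event that $\abs{S_\ell-m/2}\le m^{2/3}$ for all $\ell\le p$. By Chebyshev's inequality, $\bbQ(\mathcal E^c)\to0$.

Fix $\bU$ in the support of $\Pi^*_{\bU}$ and $\bLambda$ with $\norm{\bLambda}_0<k$. Some hub $h$ has $\lambda_{2h-1}=\lambda_{2h}=0$. Since $\be_h$ lies in the span of columns $2h-1$ and $2h$, all other columns of $\bU$ vanish at $h$. Row $h$ of $\bU\bLambda\bU^\top$ is therefore zero. After $\bbeta$ is integrated out, the $s$ counts belonging to this hub are independent mixtures of $\operatorname{Binomial}(m,W)$ laws, where $\operatorname{logit}W\sim N(0,1)$. The variable $W$ has a bounded density, and
\[
\int_0^1\binom mj w^j(1-w)^{m-j}\,dw=\frac1{m+1},\qquad 0\le j\le m.
\]
So each of these counts lies within $m^{2/3}$ of $m/2$ with probability $O(m^{-1/3})$, and $\int\bbP_\psi(\mathcal E)\,d\Pi(\bbeta)\lesssim d^{-s/3}$. The uniform component of $\Pi_{\bU}$ has weight $d^{-s}$, so Fubini's theorem gives
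\begin{equation}\label{eq:num}
\bbE_{\bbQ}(N\mathbf 1_{\mathcal E})=\int_{\norm{\bLambda}_0<k}\bbP_\psi(\mathcal E)\,d\Pi\lesssim d^{-s/3}.
\end{equation}

Since $N/D\le1$, the bounds (\ref{eq:den}) and (\ref{eq:num}) yield
\[
\bbE_{\bbQ}(N/D)\lesssim\bbQ(\mathcal E^c)+d^{\,2k(4+\delta)-s/3},
\]
which tends to zero by the choice of $s$.
\end{proof}

\end{document}
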